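\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbf N}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\f}{\varphi}

\begin{document}

\title{\bf Viscosity Super-Solutions and Comparison for\\ Quasi-Variational Inequalities with Free Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} When a loop of impulses can be made free of charge, the existing definitions of viscosity super-solution for quasi-variational inequalities (QVIs) may say nothing, and uniqueness fails. We give a definition in which the obstacle constraint is imposed on the test functions, and we prove that it restores the comparison theorem. The Hamiltonian may be of second order, degenerate and non-convex. We assume the usual structure condition, bounded and uniformly continuous data, and bounded solutions. The impulses may be any set of translations, with any non-negative cost that is independent of the state and non-increasing in time. Such a cost need not have a fixed part, nor be continuous, coercive or subadditive. State-dependent impulses are allowed under a relative continuity condition and a scaling condition on the Hamiltonian. For terminal data satisfying the constraint, there is a unique solution, and it is the limit for vanishing fixed cost. For subadditive state-independent costs, it depends on the cost with a universal modulus of continuity.

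\medskip
\noindent{\bf Keywords:} Quasi-variational inequality, viscosity solution, comparison theorem, impulse control, free loop, Isaacs equation.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49L25, 35D40, 35B51.

\section{Introduction}

Let $Q=[0,T]\times\R^n$. Dynamic programming for a control problem or a zero-sum game on $[0,T]$ produces an equation
\begin{equation}\label{HJ}
F[V]:=V_t+H(t,x,V_x,V_{xx})=0,\qquad V(T,\cdot)=h.
\end{equation}
If the minimizer may also apply impulses, it produces the quasi-variational inequality (QVI)
\begin{equation}\label{QVI}
\min\big\{F[V],\ \N[V]-V\big\}=0\quad\text{in }[0,T)\times\R^n,\qquad V(T,\cdot)=h,
\end{equation}
with the obstacle operator
$$\N[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\Gamma(t,x,\xi))+\ell(t,x,\xi)\big\};$$
see \cite{BL}. Here $\Gamma$ is the displacement and $\ell$ is the cost of the impulse $\xi$. A sub-solution of \eqref{QVI} is a sub-solution of \eqref{HJ} that satisfies $V\le\N[V]$. For super-solutions, two notions are available. The first goes back to Barles \cite{B}, and the second is due to Zhou, Feng and Yong \cite{ZFY}.

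\begin{definition}\label{old}
Let $v:Q\to\R$ be bounded and lower semicontinuous, with $v(T,\cdot)\ge h$.

(i) $v$ is a {\it standard super-solution} of \eqref{QVI} if $\min\{F[\f],\N[v]-v\}\le0$ at every local minimum point of $v-\f$ in $[0,T)\times\R^n$, for every smooth $\f$.

(ii) $v$ is a {\it constrained super-solution} if, in addition, $v\le\N[v]$.
\end{definition}

The aim of \cite{ZFY} was to find a notion of super-solution for which \eqref{QVI} has a comparison theorem, as \eqref{HJ} does. That paper treats first order equations with $\Gamma=\xi$, for a continuous, subadditive and coercive cost that is non-increasing in time and satisfies $\ell\ge\ell_0>0$. A fixed cost, or more generally a function satisfying the constraint strictly, also underlies the second order theory of K.~Ishii \cite{KI}, Tang and Yong \cite{TY} and Seydel \cite{S}, and the numerical analysis in \cite{ABL,RZ}. Some such assumption is unavoidable with Definition \ref{old}, which imposes no differential inequality on the set $\{v=\N[v]\}$. If impulses can be made and undone at no cost, this set is all of $Q$ for every sub-solution. In singular control the same difficulty appears for the gradient constraint. For a class of state-constrained problems, Atar, Budhiraja and Williams \cite{ABW} showed that uniqueness holds if and only if that constraint can be satisfied strictly.

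In this paper we remove the need for strictness. We move the constraint from the super-solution to the {\it test function}, and we ask for the differential inequality only along {\it one} minimizing sequence. Suppose that $H$ satisfies the usual structure condition with bounded, uniformly continuous data, that $\Gamma=\xi$ ranges over any non-empty $K\subset\R^n$, and that $\ell(t,\xi)\ge0$ is non-increasing in $t$. We prove the following.
\begin{itemize}
\item Every bounded sub-solution lies below every bounded super-solution (Theorem \ref{comp}).
\item If $h$ satisfies the constraint, there is exactly one bounded solution. It is uniformly continuous, and it is the limit for vanishing fixed cost (Theorem \ref{exist}).
\item Among subadditive costs, the solution depends on $\ell$ with a modulus of continuity determined by $T$, $H$ and $h$ alone (Theorem \ref{univ}).
\item If $\ell$ is also continuous in $t$, monotone and consistent splitting schemes converge to this solution (Theorem \ref{scheme}).
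\end{itemize}
All but the third result extend to state-dependent impulses under hypothesis (H2) below. With a fixed cost, both kinds of super-solution in Definition \ref{old} are super-solutions in our sense. We do not treat the unbounded data allowed in \cite{S,ZFY}. To our knowledge, no earlier comparison theorem for second order QVIs covers general costs with free loops.

The main point is Proposition \ref{key}. Given a sub-solution $u$ and an arbitrary function $v$, it produces one smooth function that satisfies the constraint exactly, lies almost above $u$, and is a strict classical sub-solution wherever it nearly touches $v$. For concave $H$, one could mollify $u$ as in Krylov \cite{K}. For Isaacs equations this is not available. The usual doubling of variables cannot be applied directly either, since its test functions violate the constraint. We use instead the fact that the constraint survives infima, suprema and averages. We erode $u$ by one of its own limiting local profiles, chosen maximal, and then dilate the result by a quadratic polynomial.

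Several ingredients have precedents. Test functions are restricted to convex ones for the Monge--Amp\`ere equation in \cite{IL}, and sequential definitions are used in \cite{FK}. Camilli and Siconolfi \cite{CS} changed the notion of super-solution in order to single out the maximal sub-solution of degenerate first order equations. Lasry and Lions \cite{LL2} studied singular control along a cost-free direction by reducing the state space. Successive infimal and supremal convolutions come from \cite{LL1}, and Step 1 of Lemma \ref{reg} adapts a computation of the kind found in \cite{CKSS}.

\section{Super-Solutions Tested by Admissible Functions}

Throughout, $\omega$ is a continuous non-decreasing function on $[0,\infty)$ with $\omega(0)=0$, and $\mathbb S^n$ is the space of symmetric matrices. We make the following assumptions.

\medskip
{\bf(H1)} The function $h$ is bounded and uniformly continuous. The map $H:Q\times\R^n\times\mathbb S^n\to\R$ is non-decreasing in its last argument, and it is bounded and uniformly continuous on $Q\times\{|p|+\|X\|\le R\}$ for each $R$. Moreover,
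\begin{equation}\label{struct}
H(t,x,\alpha(x-y),X)-H(t,y,\alpha(x-y),Y)\le\omega\big(\alpha|x-y|^2+|x-y|\big)
\end{equation}
whenever $\alpha>0$ and
\begin{equation}\label{mat}
-3\alpha\begin{pmatrix}I&0\\0&I\end{pmatrix}\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\end{equation}

{\bf(H2)} $K$ is a non-empty set, $\Gamma:Q\times K\to\R^n$ and $\ell:Q\times K\to[0,\infty)$. There is $L\ge0$ such that, for $\xi\in K$, $t\le s$ and $s-t+|x-y|\le1$,
\begin{equation}\label{rel}
\begin{aligned}
\ell(s,y,\xi)&\le\big(1+L\,\omega(s-t+|x-y|)\big)\,\ell(t,x,\xi),\\
|\Gamma(s,y,\xi)-\Gamma(t,x,\xi)|&\le L\big(|x-y|+\omega(s-t)\big)\,\ell(t,x,\xi).
\end{aligned}
\end{equation}
If $L>0$, we also assume that
\begin{equation}\label{scal}
\lambda H(t,x,p,X)\le H(t,x,\lambda p,\lambda X)+L(1-\lambda),\qquad 0\le\lambda\le1.
\end{equation}

Hypothesis (H1) and, for large $L$, condition \eqref{scal} hold for every Isaacs Hamiltonian
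$$H=\inf_a\sup_b\big\{\tfrac12{\rm tr}(\sigma^{ab}(\sigma^{ab})^\top X)+f^{ab}\cdot p+g^{ab}\big\}$$
whose coefficients are bounded and uniformly continuous, with $\sigma^{ab},f^{ab}$ Lipschitz in $x$, all uniformly in $(a,b)$.

The case $L=0$ is the {\it state-independent case}: we may take $K\subset\R^n$ and $\Gamma=\xi$, and $\ell(t,\xi)\ge0$ is any function that is non-increasing in $t$. The sign condition is then necessary. Indeed, a bounded $V\le\N[V]$ satisfies $V(t,x)\le V(t,x+k\xi)+k\ell(t,\xi)$ for all $k\in\mathbb N$. With $L>0$, condition \eqref{rel} covers fixed costs $\ell\ge\ell_0>0$ when $\ell,\Gamma$ are Lipschitz in $(t,x)$ uniformly in $\xi$. It covers $\Gamma=\Sigma(t,x)\xi$, $\ell=|\xi|$ with a Lipschitz matrix $\Sigma$. It also covers the union of such families with any state-independent one.

We write $z=(t,x)$ and $t^*=\min\{\max\{t,0\},T\}$. We extend $H,\Gamma,\ell$ to $t\in\R$ by evaluating them at $t^*$, which preserves (H1) and (H2). A function $u$ on $Q$, or on $\R^{1+n}$, is called {\it admissible} if $u\le\N[u]$ on its domain. Constants are admissible, and the following is immediate.
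\begin{equation}\label{lat}
\begin{minipage}{0.85\textwidth}\it
Admissibility is preserved by adding a function of $t$, and by taking pointwise suprema, infima, averages and limits, as long as the result is finite.
\end{minipage}
\end{equation}
A {\it test function} is a smooth function on $Q$ that is bounded together with each of its derivatives. A {\it $\kappa$-minimizer} of a function is a point of $Q$ at which it exceeds its infimum over $Q$ by at most $\kappa$.

\begin{definition}\label{new}
(i) A bounded upper semicontinuous $u:Q\to\R$ is a {\it sub-solution} of \eqref{QVI} if it is admissible, $u(T,\cdot)\le h$, and $F[\f]\ge0$ at every local maximum point of $u-\f$ in $[0,T)\times\R^n$, for every smooth $\f$.

(ii) A bounded $v:Q\to\R$ is a {\it super-solution} of \eqref{QVI} if $v(T,\cdot)\ge h$ and the following holds. For every {\it admissible} test function $\f$ with
\begin{equation}\label{gap}
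\inf_Q(v-\f)<\inf_{x\in\R^n}(v-\f)(T,x),
\end{equation}
there is a sequence $z_j\in Q$ such that
\begin{equation}\label{seq}
(v-\f)(z_j)\to\inf_Q(v-\f),\qquad\limsup_{j\to\infty}F[\f](z_j)\le0.
\end{equation}

(iii) A {\it solution} is a function that is both a sub-solution and a super-solution.
\end{definition}

Part (i) is the usual notion, in the form given in \cite[Lemma 2.1]{ZFY}. In part (ii), no sequence satisfies \eqref{seq} exactly when
\begin{equation}\label{neg}
\text{for some }\kappa>0,\quad F[\f]\ge\kappa\ \text{ at every $\kappa$-minimizer of }v-\f.
\end{equation}
We first check that the new notion contains the familiar ones in the settings for which they were designed.

\begin{lemma}\label{cons}
Let {\rm(H1)} hold, let $\ell\ge0$, and let $v$ be bounded and lower semicontinuous with $v(T,\cdot)\ge h$. Then $v$ is a super-solution of \eqref{QVI} in each of the following cases.

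{\rm(i)} $v$ is a viscosity super-solution of \eqref{HJ} in $[0,T)\times\R^n$.

{\rm(ii)} $\ell\ge\ell_0>0$, and $v$ is a super-solution in either sense of Definition \ref{old}.

{\rm(iii)} $K\subset\R^n$ is a cone, $\Gamma=\xi$, $\ell=\ell(\xi)\ge\ell_0|\xi|$ is positively homogeneous with $\ell_0>0$, and $v$ is a viscosity super-solution in $[0,T)\times\R^n$ of the singular control equation
$$\min\Big\{F[v],\ \inf_{\xi\in K,\,|\xi|=1}\big(v_x\cdot\xi+\ell(\xi)\big)\Big\}=0.$$
\end{lemma}

\begin{proof}
Let $\f$ be an admissible test function satisfying \eqref{gap}. In case (i) put $\ell_0=1$. For $\theta\in(0,1)$ and $\delta>0$, let $\phi=(1-\theta)\f-\delta\sqrt{1+|x|^2}$, and let $z_\theta$ minimize $v-\phi$ on $Q$. We take $\delta<\theta\ell_0$ so small that $z_\theta$ is a $(\theta\ell_0/2)$-minimizer of $v-(1-\theta)\f$. As $\theta\to0$, the points $z_\theta$ form a minimizing sequence for $v-\f$. By \eqref{gap}, they lie in $\{t<T\}$ for small $\theta$.

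In case (ii), at $z_\theta=(t,x)$ and for every $\xi$,
$$v(t,x+\Gamma)+\ell-v(t,x)\ge(1-\theta)\big(\f(t,x+\Gamma)-\f(t,x)\big)+\ell-\theta\ell_0/2\ge\theta\ell_0/2.$$
In case (iii), admissibility gives $\f_x\cdot\xi+\ell(\xi)\ge0$. Hence $\phi_x\cdot\xi+\ell(\xi)\ge\theta\ell_0-\delta>0$ for unit vectors $\xi\in K$. So $F[\phi](z_\theta)\le0$ in all three cases. Since $F[\phi]-F[\f]\to0$ uniformly as $\theta\to0$, we obtain \eqref{seq}.
\end{proof}

\begin{example}\label{ex1}
Let $n=1$, $K=\{-1,1\}$, $\Gamma=\xi$, $\ell=0$, and let $h$ be $1$-periodic. The admissible functions are those that are $1$-periodic in $x$. Let $V$ be the periodic viscosity solution of
$$V_t+\inf_{k\in\mathbb Z}H(t,x+k,V_x,V_{xx})=0,\qquad V(T,\cdot)=h.$$
For every $c\ge0$, the function $V-c(T-t)$ is a sub-solution of \eqref{QVI}. It is also a super-solution in both senses of Definition \ref{old}, because it coincides with its obstacle. So neither of these definitions gives uniqueness.

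On the other hand, $V$ satisfies Definition \ref{new}(ii). If $(t,x)$ minimizes $V-\f$ with $\f$ periodic, then \eqref{seq} holds along $(t,x+k_j)$ for suitable $k_j\in\mathbb Z$. The inequality $F[\f]\le0$ need not hold at every minimum point. If the infimum over $k$ is not attained, it may hold at none. This explains the form of \eqref{seq}.
\end{example}

The next example shows that \eqref{rel} cannot be replaced by Lipschitz continuity.

\begin{example}\label{ex2}
Let $n=2$, $T=1$, $H=\cos x_1$, $h=0$, $K=[0,1]$, $\Gamma=(\xi,0)$ and $\ell=(\xi-|x_2|)^+$. Put $v=t-1$, and put $u=(1-t)\cos x_1$ on $\{x_2=0\}$ and $u=v$ elsewhere. Then $u$ is a sub-solution.

Every admissible test function $\f$ is non-decreasing in $x_1$. So a minimizing sequence for $v-\f$ can be moved to points where $\cos x_1=-1$. Under \eqref{gap} it stays away from $t=1$, and since $\f_{tt}$ is bounded, $\limsup(\f_t-1)\le0$ along it. Thus $v$ is a super-solution, although $u(0,0)>v(0,0)$.
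\end{example}

\section{A Comparison Theorem}

Together with \eqref{QVI}, we consider the QVI with data $(\bar h,\bar H,\bar\ell)$ and the same $K$ and $\Gamma$. No regularity is required of the barred data.

\begin{theorem}\label{comp}
Let $(h,H,\Gamma,\ell)$ satisfy {\rm(H1)--(H2)}, and let $h\le\bar h$, $H\le\bar H$, $\ell\le\bar\ell$. Let $u$ be a sub-solution for $(h,H,\ell)$ and $v$ a super-solution for $(\bar h,\bar H,\bar\ell)$, in the sense of Definition \ref{new}. Then $u\le v$ on $Q$.
\end{theorem}

We deduce this from a stronger, uniform statement. Let $\mathcal B$ be the set of functions $v:Q\to(-\infty,\infty]$ that are bounded below and not identically $+\infty$. We call $\f\in C^\infty(\R^{1+n})$ {\it $C$-regular} if its restriction to $Q$ is a test function and its derivatives of orders $1,2,3$ are bounded by $C$ on $\R^{1+n}$.

\begin{proposition}\label{key}
Let {\rm(H1)--(H2)} hold and let $M,\eta>0$. There are $\kappa,C>0$, depending only on $M,\eta,T,h,H,L,\omega$, with the following property. For every sub-solution $u$ with $|u|\le M$ and every $v\in\mathcal B$, there is a $C$-regular function $\f$, admissible on $\R^{1+n}$, such that
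$$\f\ge u-\eta\ \text{ on }Q,\qquad\f(T,\cdot)\le h,\qquad F[\f]\ge\kappa\ \text{ at every $\kappa$-minimizer of }v-\f.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{comp}]
Suppose $\sup(u-v)>\eta>0$, and take $\f$ from Proposition \ref{key}. Then
$$\inf_Q(v-\f)<0\le\inf_x(v-\f)(T,x).$$
The function $\f$ is admissible for $\bar\ell$, and \eqref{neg} holds with $\bar H$ in place of $H$. So $v$ is not a super-solution, a contradiction.
\end{proof}

The proposition needs two lemmas. The first regularizes a sub-solution and makes its small translates admissible. We use a logarithmic kernel $m$ because $b\cdot Dm(b)$ is then uniformly small. This controls both \eqref{struct} and the dependence of $\Gamma$ on $x$.

\begin{lemma}\label{reg}
Let {\rm(H1)--(H2)} hold and let $M,\eta>0$. There are $\Lambda,r>0$, depending only on $M,\eta,T,h,H,L,\omega$, such that for every sub-solution $u$ with $|u|\le M$ there is a $\Lambda$-Lipschitz function $w$ on $\R^{1+n}$, bounded on $Q$, with the following properties:

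{\rm(a)} $F[w]\ge-\eta$ in the viscosity sense on $\R^{1+n}$;

{\rm(b)} $w\ge u-\eta$ on $Q$, and $w(T,\cdot)\le h+\eta$;

{\rm(c)} $w(\cdot+\zeta)$ is admissible on $\R^{1+n}$ whenever $|\zeta|\le r$.
\end{lemma}

\begin{proof}
Choose $\mu\in(0,\frac12]$ with
$$5L\mu\le\tfrac12,\qquad5L^2\mu+\omega(3\mu)\le\eta/2,\qquad5L\mu(M+\|h\|_\infty)\le\eta/3,$$
and put $\lambda=1-5L\mu$. By \eqref{scal}, or trivially if $L=0$, we have $F[\lambda u]\ge-5L^2\mu$ in the viscosity sense in $[0,T)\times\R^n$. Next choose $\eps>0$ so small that $\varrho:=\eps e^{M/\mu}$ satisfies $\varrho\le\mu$, $\omega(2\varrho)\le\mu$, and $|h(x)-h(y)|\le\eta/3$ for $|x-y|\le\varrho$. Set
$$m(b)=\mu\log\Big(1+\frac{|b|^2}{\eps^2}\Big),\qquad U(t,x)=\max_{b\in\R^n}\big\{\lambda u(t,x+b)-m(b)\big\},\quad(t,x)\in Q.$$
Every maximizer satisfies $|b|\le\varrho$. The function $U$ is upper semicontinuous, $(\mu/\eps)$-Lipschitz in $x$, and $\lambda u\le U\le M$. With $\alpha=2\mu/(\eps^2+|b|^2)$ and $\alpha_0=2\mu/\eps^2$, we have
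$$Dm(b)=\alpha b,\qquad|Dm(b)|\le\mu/\eps,\qquad D^2m(b)\le\alpha I\le\alpha_0I,\qquad\alpha|b|^2\le2\mu.$$
Let $\mathcal O=\{(p,X):|p|\le\mu/\eps,\ \|X\|\le3\alpha_0\}$, and fix $C_1>\eta/2+\sup_{Q\times\mathcal O}|H|$.

\smallskip
{\it Step 1.} Let $U-\f$ have a local maximum at $(t,x)\in[0,T)\times\R^n$, and let $(a,p,Y)=(\f_t,\f_x,\f_{xx})(t,x)$. We claim that
\begin{equation}\label{trunc}
a+H(t,x,p,Y')\ge-\eta/2\quad\text{for some }Y'\le Y\text{ with }(p,Y')\in\mathcal O.
\end{equation}
Let $b$ be a maximizer for $U(t,x)$ and let $y=x+b$. The function
$$(t',x',y')\mapsto\lambda u(t',y')-m(y'-x')-\f(t',x')$$
has a local maximum at $(t,x,y)$. Varying $x'$ gives $p=\alpha b$ and $Y\ge-\alpha I$.

Let $Y'$ be obtained from $Y$ by replacing each eigenvalue $\nu$ by $\min\{\nu,3\alpha\}$, and put $X=3\alpha Y'(3\alpha I+Y')^{-1}$. Then
$$Xc\cdot c=\min_{c'}\{Y'c'\cdot c'+3\alpha|c-c'|^2\},\qquad X\ge-\tfrac32\alpha I,$$
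so $(X,Y')$ satisfies \eqref{mat}. Let $R$ act on the $\nu$-eigenspace of $Y$ as $3\alpha/(3\alpha+\nu)$ if $\nu\le3\alpha$, and as $0$ otherwise. Checking each eigenspace, we find $RYR+\alpha(I-R)^2\le X$.

Now substitute $y'=y+c$ and $x'=x+Rc$. This gives a smooth function touching $\lambda u$ from above at $(t,y)$, with time derivative $a$, gradient $p$, and Hessian at most $X$. Hence $a+H(t,y,p,X)\ge-5L^2\mu$. Since $p=\alpha(y-x)$ and $\alpha|b|^2+|b|\le3\mu$, \eqref{struct} yields \eqref{trunc}.

\smallskip
{\it Step 2.} The map $t\mapsto U(t,x)+C_1t$ is non-decreasing. Otherwise, for some $t_2$, the maximum of $\lambda u(t,y)-m(y-x)+C_1t$ over $(t,y)\in[0,t_2]\times\R^n$ would be attained at a point with $t<t_2$. There we would have $-C_1+H(t,y,Dm,\alpha_0I)\ge-\eta/2$, contrary to the choice of $C_1$.

Extend $u$ and $U$ to $\R^{1+n}$ by $u(t,x)=u(t^*,x)$ and $U(t,x)=U(t^*,x)+C_1(t-t^*)$. Then $u$ is admissible on $\R^{1+n}$, and $U+C_1t$ is still non-decreasing. Also, \eqref{trunc} now holds at every local maximum of $U-\f$ in $\R^{1+n}$. Indeed, if $t<0$ or $t\ge T$, then $a\ge C_1$, $|p|\le\mu/\eps$ and $Y\ge-\alpha_0I$, so we may take $Y'=-\alpha_0I$.

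\smallskip
{\it Step 3.} Choose $r>0$ with
$$5r\le\varrho,\qquad r+\omega(4r)\le\eps,\qquad3C_1r\le\eta/3,$$
and so small that, for $(p,X)\in\mathcal O$, a change of $t$ by at most $3r$ changes $H$ by at most $\eta/2$. Define
$$w(t,x)=\max_{s\in\R}\big\{U(t+s,x)-(C_1+2M/r)\,|s-2r|\big\}.$$
Since $|U(t,x)-U(t',x)|\le2M+C_1|t-t'|$, every maximizer lies in $[r,3r]$. The function $w$ is bounded on $Q$ and Lipschitz, with a constant of the required form.

If $\f$ touches $w$ from above at $(t,x)$ and $s$ is a maximizer, then $U-\f(\cdot-s,\cdot)$ has a local maximum at $(t+s,x)$. So (a) follows from \eqref{trunc}, the choice of $r$, and the monotonicity of $H$. For (b), note that
$$w(t,x)\ge U(t+2r,x)\ge\lambda u(t,x)-2C_1r,\qquad w(T,x)\le\sup_{|b|\le\varrho}\lambda h(x+b)+3C_1r.$$

\smallskip
{\it Step 4.} By \eqref{lat}, property (c) follows once we show that $U(\cdot+s,\cdot+y)$ is admissible for $0\le s\le4r$ and $|y|\le r$. Fix $(t,x,\xi)$, and let $b$ be a maximizer for $U(t+s,x+y)$. Write $\Gamma,\ell$ for the values at $(t,x,\xi)$, and $\Gamma',\ell'$ for those at $(t+s,x+y+b,\xi)$. Put $c=\Gamma'-\Gamma$. By \eqref{rel},
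$$\ell'\le(1+L\mu)\ell,\qquad|c|\le L(|b|+\eps)\ell.$$
Since $b\mapsto\sqrt{\eps^2+|b|^2}$ is $1$-Lipschitz,
$$m(b+c)-m(b)\le\frac{2\mu|c|}{\sqrt{\eps^2+|b|^2}}\le4L\mu\,\ell.$$
Therefore, up to a term depending only on $t+s$ that appears on both sides,
\begin{align*}
U(t+s,x+\Gamma+y)&\ge\lambda u(t+s,x+y+b+\Gamma')-m(b+c)\\
&\ge U(t+s,x+y)-\lambda\ell'-4L\mu\,\ell\ \ge\ U(t+s,x+y)-\ell.\qedhere
\end{align*}
\end{proof}

The second lemma is the heart of the argument. It does not use (H2). We will need the theorem of sums \cite[Theorem 3.2]{CIL} in the following form, where $\bar J^{2,\pm}$ denote the closures of the second order semijets $J^{2,\pm}$. Let $\Psi$ and $G$ be continuous, and let $\Psi(\zeta)-G(\zeta')-\frac\beta2|\zeta-\zeta'|^2$ have an interior local maximum at $(\zeta_0,\zeta_0')$. Then, with $P=\beta(\zeta_0-\zeta_0')$, there are $(P,\X)\in\bar J^{2,+}\Psi(\zeta_0)$ and $(P,\Y)\in\bar J^{2,-}G(\zeta_0')$ such that $(\X,\Y)$ satisfies \eqref{mat} with $\alpha=\beta$.

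\begin{lemma}\label{filter}
Let $H$ satisfy {\rm(H1)} and let $\Lambda,r,\eta>0$. There are $\kappa,C>0$, depending only on $\Lambda,r,\eta,T,H$, with the following property. Let $(K,\Gamma,\ell)$ be arbitrary and let $v\in\mathcal B$. Let $w$ be $\Lambda$-Lipschitz on $\R^{1+n}$ and bounded on $Q$. Assume that $F[w]\ge4\eta$ in the viscosity sense on $\R^{1+n}$, and that $w(\cdot+\zeta)$ is admissible for $|\zeta|\le r$. Then there is an admissible $C$-regular $\f$ such that $|\f-w|\le\eta$ and $F[\f]\ge\eta$ at every $\kappa$-minimizer of $v-\f$.
\end{lemma}

\begin{proof}
For $P=(a,p)\in\R^{1+n}$ and $\X\in\mathbb S^{1+n}$ with spatial block $X$, write $F(z,P,\X)=a+H(z,p,X)$. Suppose the lemma is false. Then for each $k\in\mathbb N$ there are $(K_k,\Gamma_k,\ell_k)$, $w_k$ and $v_k$ for which no $\f$ works with $\kappa=1/k$ and $C=k$. We set $v_k=+\infty$ outside $Q$.

Let $\rho=\min\{r/3,\eta/(5\Lambda)\}$, and let $B$ be the closed ball of radius $\rho$ about the origin of $\R^{1+n}$. Choose $\beta>\Lambda/\rho$ with $\omega((\Lambda^2+\Lambda)/\beta)\le\eta/2$. Then choose $\gamma\ge\beta$ so that, for $|p|\le\Lambda$ and $\|X\|\le3\beta$, a change of $t$ by at most $\Lambda/\gamma$ changes $H$ by at most $\eta/2$. Put
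$$q(s,y)=\frac\gamma2s^2+\frac\beta2|y|^2,\qquad\Delta_k(z,\zeta)=v_k(z+\zeta)-w_k(z)+q(\zeta).$$
The infimum of $\Delta_k$ is finite. Adding a constant to $v_k$, we may assume that it is $0$. Then $v_k\ge w_k$, and so $\Delta_k(z,\zeta)\ge q(\zeta)-\Lambda|\zeta|$.

\smallskip
{\it Step 1: a maximal profile.} Call $(k_j,z_j,\zeta_j)$ an {\it extremal sequence} if $k_j\to\infty$ and $\Delta_{k_j}(z_j,\zeta_j)\to0$. Its $\zeta_j$ are bounded. A {\it profile} is a uniform limit on $B$ of the functions
$$w_{k_j}(z_j+\cdot)-w_{k_j}(z_j)$$
along an extremal sequence. By the Arzel\`a--Ascoli theorem and a diagonal argument, the profiles form a non-empty compact subset of $C(B)$. Choose a profile $\Psi$ with the largest integral over $B$. Then
\begin{equation}\label{max}
\text{every profile }\Psi'\ge\Psi\text{ equals }\Psi.
\end{equation}
Fix an extremal sequence $(\hat k_j,\hat z_j,e_j)$ with profile $\Psi$, with $\hat k_j$ strictly increasing and $e_j\to e$. From now on, $k$ ranges over the $\hat k_j$.

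\smallskip
{\it Step 2: erosion by $\Psi$.} Define the $\Lambda$-Lipschitz functions
$$A_k(z)=\min_{\zeta\in B}\big\{w_k(z+\zeta)-\Psi(\zeta)\big\},\qquad G_k(\zeta)=\inf_{z\in Q}\big\{v_k(z)-A_k(z-\zeta)\big\}.$$
Since $\Psi(0)=0$, we have $w_k-2\Lambda\rho\le A_k\le w_k$. For $\zeta\in B$ and any $\zeta'$,
$$v_k(z)-A_k(z-\zeta')\ge v_k(z)-w_k(z-\zeta'+\zeta)+\Psi(\zeta)\ge\Psi(\zeta)-q(\zeta'-\zeta).$$
Hence $\Psi(\zeta)-G_k(\zeta')-q(\zeta'-\zeta)\le0$. Moreover, $(w_{\hat k_j}-A_{\hat k_j})(\hat z_j)\to0$, and so $\limsup G_{\hat k_j}(e_j)\le-q(e)$. After passing to a subsequence, $G_k\to G$ locally uniformly and $G(e)=-q(e)$. Thus
$$\Psi(\zeta)-G(\zeta')-q(\zeta'-\zeta)$$
has a maximum at $(0,e)$.

We apply the theorem of sums, after rescaling time so that $q=\frac\beta2|\cdot|^2$. With $P=-Dq(e)$, we get
$$(P,\X)\in\bar J^{2,+}\Psi(0),\qquad(P,\Y)\in\bar J^{2,-}G(e).$$
The spatial blocks of $\X$ and $\Y$ satisfy \eqref{mat} with $\alpha=\beta$, so their norms are at most $3\beta$. Since $\Psi$ is $\Lambda$-Lipschitz, $|P|\le\Lambda$. Thus $|e|\le\Lambda/\beta<\rho$, and the time component of $e$ is at most $\Lambda/\gamma$ in size. By \eqref{struct} and the choice of $\beta$ and $\gamma$,
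\begin{equation}\label{shift}
F(z+e,P,\Y)\ge F(z,P,\X)-\eta\qquad\text{for all }z\in\R^{1+n}.
\end{equation}

{\it Step 3: rigidity.} We claim that there is $\delta>0$ such that, for $z\in Q$,
\begin{equation}\label{rigid}
k\ge1/\delta,\quad|\zeta-e|\le\delta,\quad v_k(z)-A_k(z-\zeta)\le G(e)+\delta\quad\Longrightarrow\quad F(z,P,\Y)\ge2\eta.
\end{equation}
Suppose not. Take counterexamples $(k_j,z_j',\zeta_j)$ for $\delta=1/j$, and put $z_j=z_j'-\zeta_j$. Then
$$\Delta_{k_j}(z_j,\zeta_j)+(w_{k_j}-A_{k_j})(z_j)=v_{k_j}(z_j')-A_{k_j}(z_j)+q(\zeta_j)\le G(e)+q(\zeta_j)+\frac1j\to0.$$
Both terms on the left are non-negative, so both tend to zero. The first shows that $(k_j,z_j,\zeta_j)$ is extremal. Along a subsequence it has a profile $\Psi'$, and the second term shows that $\Psi'\ge\Psi$. By \eqref{max}, $\Psi'=\Psi$.

By (H1), along a further subsequence, $F(z_j+\cdot,\cdot,\cdot)$ converges locally uniformly to a continuous function $F_\infty$. By the stability of viscosity sub-solutions, $\Psi$ satisfies $F_\infty\ge4\eta$ in the interior of $B$. Therefore
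$$\lim_jF(z_j,P,\X)=F_\infty(0,P,\X)\ge4\eta.$$
Now \eqref{shift} and $z_j'-(z_j+e)\to0$ give $\liminf F(z_j',P,\Y)\ge3\eta$. This is a contradiction, and \eqref{rigid} is proved.

\smallskip
{\it Step 4: dilation by a polynomial.} Choose $\eps>0$ such that
\begin{equation}\label{cont}
F(z,P',\Y-\eps I)\ge F(z,P,\Y)-\eta\qquad\text{for all }z\text{ and all }|P'-P|\le\eps.
\end{equation}
By the definition of $\bar J^{2,-}$, there are points $e^1$ and jets $(P^1,\Y^1)\in J^{2,-}G(e^1)$ with $(e^1,P^1,\Y^1)$ arbitrarily close to $(e,P,\Y)$. Set
$$\pi(\zeta)=G(e^1)+P^1\cdot(\zeta-e^1)+\tfrac12(\Y-\eps I)(\zeta-e^1)\cdot(\zeta-e^1).$$
We take $(e^1,P^1,\Y^1)$ close enough, with $\Y^1>\Y-\eps I$, and then a small enough closed ball $E\subset B$ about $e^1$. In this way we ensure that $\pi<G$ on $E\setminus\{e^1\}$ and that, on $E$,
$$|\zeta-e|\le\delta,\qquad\pi\le G(e)+\delta/2,\qquad|D\pi-P|\le\eps,\qquad|\pi-\pi(e^1)|\le\Lambda\rho.$$
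Fix $\kappa>0$ with
$$9\kappa<\min_{\partial E}(G-\pi),\qquad16\kappa\le\delta,\qquad\kappa\le\Lambda\rho.$$
Let $\nu=\kappa/\Lambda$, and let $\chi$ be a smooth probability density supported in the ball of radius $\nu$ about the origin. None of these objects depends on $k$. Define
$$\psi_k(z)=\max_{\zeta\in E}\big\{A_k(z-\zeta)+\pi(\zeta)\big\},\qquad\f_k=\psi_k*\chi-\pi(e^1).$$

The function $\f_k$ is built from translates of $w_k$ of size at most $3\rho\le r$, by adding constants and taking minima, maxima and an average. By \eqref{lat}, it is admissible. Since $\psi_k$ is $\Lambda$-Lipschitz, $|\psi_k*\chi-\psi_k|\le\kappa$. It follows that $|\f_k-w_k|\le5\Lambda\rho\le\eta$, and that $\f_k$ is $C$-regular with $C$ independent of $k$.

\smallskip
{\it Step 5: the inequality at near-minimizers.} Let $k\ge1/\delta$ be so large that $|G_k-G|\le\kappa$ on $E$. Then
$$\inf_Q(v_k-\psi_k)=\min_E(G_k-\pi)\le\kappa.$$
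Let $z$ be a $\kappa$-minimizer of $v_k-\f_k$. Then $(v_k-\psi_k)(z)\le4\kappa$. Take any $z'$ with $|z'-z|<2\nu$, and let $\zeta\in E$ be a maximizer for $\psi_k(z')$. The Lipschitz bounds on $A_k$ and $\psi_k$ give
\begin{equation}\label{near}
G_k(\zeta)\le v_k(z)-A_k(z-\zeta)\le v_k(z)-\psi_k(z')+\pi(\zeta)+2\kappa\le\pi(\zeta)+8\kappa.
\end{equation}
The right-hand side is at most $G(e)+\delta$. So \eqref{rigid} yields $F(z,P,\Y)\ge2\eta$.

Also, \eqref{near} shows that $(G-\pi)(\zeta)\le9\kappa$, so $\zeta$ is an interior point of $E$. For small $y$ we may therefore use $\zeta+y$ in the definition of $\psi_k(z'+y)$. This gives
$$\psi_k(z'+y)\ge\psi_k(z')+D\pi(\zeta)\cdot y+\tfrac12(\Y-\eps I)y\cdot y.$$
A continuous function on a ball that has a local affine support from below at every point is convex. Hence, in the ball $\{|z'-z|<2\nu\}$, we have $D^2\psi_k\ge\Y-\eps I$ in the sense of distributions, and $|D\psi_k-P|\le\eps$ almost everywhere. Both conditions are convex, so they pass to the convolution:
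$$D^2\f_k(z)\ge\Y-\eps I,\qquad|D\f_k(z)-P|\le\eps.$$
By \eqref{cont} and the monotonicity of $H$, we obtain $F[\f_k](z)\ge\eta$.

Thus $\f_k$ has all the required properties, with constants $\kappa$ and $C$ independent of $k$. For large $k$, this contradicts the choice of $w_k$ and $v_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $\eta'=\eta/(4+5T)$, and let $w$ be given by Lemma \ref{reg} with $\eta'$. The function $w+5\eta'(t-T)$ satisfies the assumptions of Lemma \ref{filter} with $\eta'$. Subtract $2\eta'$ from the resulting $\f$, and replace $\kappa$ by $\min\{\kappa,\eta'\}$. Then $\f(T,\cdot)\le h$, and $\f\ge u-(4+5T)\eta'$ on $Q$.
\end{proof}

\section{Existence and Stability}

A solution can exist only if
\begin{equation}\label{term}
h(x)\le h(x+\Gamma(T,x,\xi))+\ell(T,x,\xi),\qquad x\in\R^n,\ \xi\in K.
\end{equation}
Put $C_0=\sup_Q|H(\cdot,0,0)|$, $M=\|h\|_\infty+C_0T$ and $v_0=\|h\|_\infty+C_0(T-t)$. By Lemma \ref{cons}(i) and Theorem \ref{comp}, every sub-solution $u$ satisfies $u\le v_0$. Also, $\max\{u,-v_0\}$ is again a sub-solution, and it is bounded by $M$.

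\begin{theorem}\label{exist}
Let {\rm(H1)--(H2)} and \eqref{term} hold. Then \eqref{QVI} has exactly one solution $V$ in the sense of Definition \ref{new}. It is uniformly continuous, with a modulus depending only on $T,h,H,L,\omega$. As $\eps\downarrow0$, the solution $V^\eps$ for the cost $\ell+\eps$ decreases to $V$, locally uniformly.
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{comp}. For existence we use Perron's method \cite{HI}. Let $V$ be the supremum of all sub-solutions. The function equal to $-v_0$ for $t<T$ and to $h$ for $t=T$ is a sub-solution. Hence $|V|\le M$ and $V(T,\cdot)=h$.

Fix $\eta>0$. For each sub-solution $u$ with $|u|\le M$, let $w_u$ be given by Lemma \ref{reg}. Then $\tilde w_u=w_u+\eta(t-T)-\eta$ is a sub-solution; its inequality at a one-sided maximum on $t=0$ follows from the usual penalization by $\delta/t$. Also $\tilde w_u\ge u-(2+T)\eta$. So the $(\Lambda+\eta)$-Lipschitz function $\sup_u\tilde w_u$ lies between $V-(2+T)\eta$ and $V$. This proves the statement on continuity. As a continuous supremum of sub-solutions, $V$ is a sub-solution, by \eqref{lat} and \cite[Lemma 4.2]{CIL}.

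Suppose $V$ is not a super-solution. Then some admissible test function $\f$ satisfies \eqref{neg}, with $\inf_Q(V-\f)=0$ and $\kappa<\inf_x(V-\f)(T,x)$. The function $\max\{V,\f+\kappa\}$ is admissible and equals $h$ at time $T$. Wherever $\f+\kappa\ge V$, we have $F[\f]>0$. So this function is a sub-solution that exceeds $V$ somewhere, which is impossible.

Finally, $\ell+\eps$ satisfies (H2) with the same $L$ and $\omega$. The functions $V^\eps$ are therefore equicontinuous. By Theorem \ref{comp}, they are monotone in $\eps$ and lie above $V$. Their locally uniform limit is a sub-solution for $\ell$, so it equals $V$.
\end{proof}

In the state-independent case, the constants in Proposition \ref{key} do not depend on $K$ or $\ell$. This has the following consequence.

\begin{theorem}\label{univ}
Let {\rm(H1)} hold. For every $\eta>0$ there is $\eps>0$, depending only on $\eta,T,h,H$, with the following property. Let $K\subset\R^n$ satisfy $K+K\subset K$, and let $\Gamma=\xi$. Let $\ell(t,\xi)$ and $\bar\ell(t,\xi)$ be non-negative and non-increasing in $t$, with
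$$\bar\ell(t,\xi+\xi')\le\bar\ell(t,\xi)+\bar\ell(t,\xi'),\qquad\ell\le\bar\ell+\eps.$$
Then every sub-solution $u$ for $(h,H,\ell)$ and every super-solution $v$ for $(h,H,\bar\ell)$ satisfy $u\le v+2\eta$.
\end{theorem}

In particular, for subadditive state-independent costs satisfying \eqref{term}, the convergence $V^\eps\to V$ is uniform on $Q$ and uniform with respect to $(K,\ell)$.

\begin{proof}
We may assume that $|u|\le M$. Suppose $\sup(u-v)>2\eta$, and take $\f,\kappa,C$ from Proposition \ref{key}. Let $\bar\N$ be the obstacle operator of $\bar\ell$, and put $\hat\f=\min\{\f,\bar\N[\f]\}$. Then $\f-\eps\le\hat\f\le\f$. By subadditivity, $\hat\f$ is admissible for $\bar\ell$. Since $\bar\ell$ is non-increasing in time, so is $\hat\f(\cdot+s,\cdot+y)$ for all $s\ge0$ and $y\in\R^n$. The function $\hat\f$ is Borel, because it is Lipschitz in $x$ and $\hat\f-Ct$ is non-increasing in $t$.

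Average these translates against a smooth density of scale $\nu=\eps^{1/3}\le1$ supported in $\{s\ge0\}$. The result $\tilde\f$ is a test function, it is admissible for $\bar\ell$, and
$$\|\tilde\f-\f\|_{C^2}\le C'(\nu+\eps\nu^{-2})=2C'\eps^{1/3},$$
where $C'$ depends only on $C$ and $n$. So for $\eps$ small, depending only on $\eta,\kappa,C,H$,
$$|\tilde\f-\f|\le\min\{\kappa/4,\eta/2\},\qquad|F[\tilde\f]-F[\f]|\le\kappa/2.$$
Then $\inf_Q(v-\tilde\f)<-\eta/2\le\inf_x(v-\tilde\f)(T,x)$, and $F[\tilde\f]\ge\kappa/2$ at every $(\kappa/2)$-minimizer of $v-\tilde\f$. This contradicts the assumption that $v$ is a super-solution.
\end{proof}

We next consider splitting schemes. Let $\tau=T/N$ and $t_i=i\tau$. Let $S_i^\tau$ be order-preserving maps on the bounded functions on $\R^n$ that commute with the addition of constants. We assume that
\begin{equation}\label{consist}
\big\|S_i^\tau\phi-\phi-\tau H(t_i,\cdot,\phi_x,\phi_{xx})\big\|_\infty=o(\tau),
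\end{equation}
uniformly in $i$ and for $\phi$ in bounded subsets of $C_b^3(\R^n)$. Put $V_N=h$. For $i<N$, let $V_i$ be the largest function below $S_i^\tau V_{i+1}$ that satisfies the constraint at time $t_i$. It exists by \eqref{lat}.

\begin{theorem}\label{scheme}
Let the assumptions of Theorem \ref{exist} hold, and let $\Gamma$ and $\ell$ be continuous in $(t,x)$ for each $\xi$. Then $\max_i|V_i-V(t_i,\cdot)|\to0$ locally uniformly on $\R^n$ as $\tau\to0$.
\end{theorem}

\begin{proof}
Applying \eqref{consist} to constants shows that the $V_i$ are uniformly bounded. Let $\bar V$ be their upper relaxed limit. Since $V_i\le S_i^\tau V_{i+1}$, the argument of Barles and Souganidis \cite{BS} gives $F[\bar V]\ge0$ in $[0,T)\times\R^n$. For $h\le h'\in C_b^3$, induction gives $V_i\le h'+C_{h'}(T-t_i)$, so $\bar V(T,\cdot)\le h$. Admissibility passes to the limit by the continuity of $\Gamma$ and $\ell$. Hence $\bar V\le V$ by Theorem \ref{comp}.

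For the lower bound, fix $\eta>0$. Apply Proposition \ref{key} with $u=V$, and with $v=V_i$ at the times $t_i$ and $v=+\infty$ elsewhere. The constants $\kappa,C$ do not depend on $\tau$. Suppose that $c:=\inf_Q(v-\f)<0$. Then $c=\inf_x(V_i-\f(t_i,\cdot))$ for some $i<N$.

Since $\f$ is admissible, the maximality of $V_i$ gives $\inf_x(S_i^\tau V_{i+1}-\f(t_i,\cdot))\le c$. Choose $x$ with
$$S_i^\tau V_{i+1}(x)\le\f(t_i,x)+c+\tau^2.$$
Then $(t_i,x)$ is a $\tau^2$-minimizer of $v-\f$. Since $V_{i+1}\ge\f(t_{i+1},\cdot)+c$, monotonicity and \eqref{consist} give, for $\tau^2\le\kappa$,
$$\tau^2\ge S_i^\tau[\f(t_{i+1},\cdot)](x)-\f(t_i,x)=\tau F[\f](t_i,x)+o(\tau)\ge\kappa\tau+o(\tau).$$
This is false for small $\tau$. Hence $V_i\ge\f(t_i,\cdot)\ge V(t_i,\cdot)-\eta$ for all $i$, once $\tau$ is small.
\end{proof}

\section{Appendix}

We verify that Definition \ref{new} selects the value function in the deterministic control problem of \cite{ZFY}, now with bounded data and general impulses. Let $f:Q\to\R^n$ and $g:Q\to\R$ be bounded and uniformly continuous, with $f$ Lipschitz in $x$ uniformly in $t$. Put $H=p\cdot f+g$.

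An impulse control on $[t,T]$ is a finite, possibly empty, list $(\tau_k,\xi_k)$ with $t\le\tau_1\le\tau_2\le\dots\le T$ and $\xi_k\in K$. The state $X$ starts from $x$ and solves $\dot X=f(s,X)$ between impulses. The $k$-th impulse moves it from its current position $X_k$ to $X_k+\Gamma(\tau_k,X_k,\xi_k)$.

\medskip
{\bf Problem (C).} Minimize over all impulse controls the cost
$$\int_t^Tg(s,X(s))\,ds+\sum_k\ell(\tau_k,X_k,\xi_k)+h(X(T)).$$
We denote the infimum by $W(t,x)$.

\begin{proposition}
Let $h$ be bounded and uniformly continuous, and let {\rm(H2)} and \eqref{term} hold. Then $W$ is the unique solution of \eqref{QVI} in the sense of Definition \ref{new}.
\end{proposition}

\begin{proof}
Hypothesis (H1) holds, $W$ is bounded and admissible, and $W(T,\cdot)=h$ by \eqref{term}.

Suppose $W$ is not a super-solution. Then some admissible test function $\f$ satisfies \eqref{neg}, with $\inf_Q(W-\f)=0$ and $h-\f(T,\cdot)>\kappa$. Start from a $(\kappa/2)$-minimizer of $W-\f$, and use a $(\kappa/2)$-optimal control. Let $R(s)$ be the cost still to be paid minus $\f(s,X(s))$. Then $R(s)\ge(W-\f)(s,X(s))$, and initially $R\le\kappa$. Since $\f$ is admissible, $R$ does not increase at an impulse. Between impulses, $\dot R=-F[\f]\le-\kappa$ whenever $R\le\kappa$. Hence $R(T)\le\kappa$. But $R(T)=h(X(T))-\f(T,X(T))>\kappa$, a contradiction.

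Next, let $X^0$ be the trajectory without impulses. Then
\begin{equation}\label{dpp}
W(t,x)\le\int_t^sg(s',X^0(s'))\,ds'+W(s,X^0(s)),\qquad t\le s\le T.
\end{equation}
In the usual way, it follows that the upper semicontinuous envelope $W^*$ satisfies $F[W^*]\ge0$ and $W^*(T,\cdot)=h$. By \eqref{dpp}, $W^*(t,x)$ is the limit of $W(t_j,x_j)$ along some sequence $(t_j,x_j)\to(t,x)$ with $t_j\ge t$. Along such a sequence, \eqref{rel} gives
$$\Gamma(t_j,x_j,\xi)\to\Gamma(t,x,\xi),\qquad\limsup_j\ell(t_j,x_j,\xi)\le\ell(t,x,\xi).$$
So $W^*$ is admissible, and therefore a sub-solution. Theorem \ref{comp} gives $W^*\le W$. Hence $W=W^*$ is a solution.
\end{proof}

\section{Concluding Remarks}

For bounded data and state-independent impulses, the only assumptions on the cost that our comparison theorem retains from \cite{ZFY} are its sign and its monotonicity in time. Definition \ref{new}(ii) cannot be weakened without losing local comparison with smooth functions. Indeed, if \eqref{gap} and \eqref{neg} hold, then after adding a constant to $\f$ we obtain an admissible function that lies below $v$ at time $T$, exceeds $v$ somewhere, and is a strict classical sub-solution wherever it does so.

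The proof has three limitations. The constants in Lemma \ref{filter} come from compactness, so the modulus in Theorem \ref{univ} is not explicit. The same lemma uses the boundedness of $H$ in $x$. Finally, it uses the stability of the constraint under infima, which fails for impulses with random outcomes. We do not know whether Theorem \ref{comp} holds for such impulses.

\end{document}
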